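# The Value of Spare Facilities in Red-Blue Median with Many Colors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the *many-color median* problem, the version of red-blue median in which the number of facility colors is part of the input. Each color has a budget, and the goal is to open facilities within these budgets so as to minimize the total distance from the clients to the open facilities. We ask what an algorithm gains from $V$ *spare* facilities of each color, for a constant $V$, when it is compared with the optimum that has none.

In metrics of doubling dimension $\kappa$, we give a randomized $(1+\epsilon)$-approximation with $V=2^{O(\kappa\log(2\kappa)/\epsilon)}$. It runs in polynomial time for fixed $\kappa$ and $\epsilon$, with any number of colors and any budgets. The exponential is necessary: in $\mathbb R^\kappa$, for fixed $\kappa\ge2$ and small $\epsilon$, achieving ratio $1+\epsilon$ is NP-hard unless $V\ge 2^{\Omega(\kappa/\epsilon)}$. So in each such Euclidean space the best possible ratio is $1+\Theta(1/\log V)$, assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$.

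We also show that on trees no constant $V$ allows a ratio below $1+1/e$, unless $\mathbf P=\mathbf{NP}$.

**Keywords** facility location · red-blue median · matroid median · doubling metrics · iterative rounding

## 1 Introduction

The *many-color median problem* is defined as follows. We are given facilities $\mathcal F$ and clients $\mathcal C$ in a metric space with distance $d$. Several of them may share a location. The facilities are partitioned into color classes $\mathcal F_1,\dots,\mathcal F_T$, and color $c$ has an integer budget $0\le k_c\le|\mathcal F_c|$. Let $k=\sum_c k_c\ge1$. We must open a set $X\subseteq\mathcal F$ such that

- $|X\cap\mathcal F_c|\le k_c$ for every color $c$,
- $\mathbf{cost}(X):=\sum_{j\in\mathcal C}d(j,X)$ is minimized.

We denote the minimum by $\mathrm{OPT}$ and the input size by $n$. The case $T=1$ is the $k$-median problem. The case $T=2$ is the red-blue median problem of Hajiaghayi, Khandekar and Kortsarz [14], where the colors model server types.

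That paper points out an obstacle created by colors. Lagrangian relaxation yields solutions that meet the budgets on average, but every one of them may be infeasible, and it is unclear how to combine them. Dynamic programming, which that paper uses on trees, can record how much of each budget has been spent. With $T$ budgets, however, the table has size $n^{\Theta(T)}$.

We ask how much of this difficulty lies in the last few facilities of each color. An *$\alpha$-approximation with $V$ spares* returns a set $X$ with
$$|X\cap\mathcal F_c|\le k_c+V\ \text{ for all }c,\qquad \mathbf{cost}(X)\le\alpha\cdot\mathrm{OPT}.$$
Here $V$ is a constant, independent of $n$, of $T$ and of the budgets. In metrics where $k$-median has an approximation scheme, do spares give a scheme for arbitrarily many colors? If so, how many are needed?

### 1.1 Related results

Local search gives a constant approximation for two colors [14]. Friggstad and Zhang [11] improved the ratio to $5+\epsilon$, and Zhang et al. [24] analyzed local search for any constant number of groups. For unbounded $T$, our problem is the partition-matroid case of *matroid median*. Krishnaswamy et al. [16] gave the first constant approximation for matroid median. The ratio was improved to 8 by Swamy [22] and to $7.081+\epsilon$ by Krishnaswamy, Li and Sandeep [17].

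For one color, no ratio below $1+2/e$ is possible under standard assumptions [15], and a recent preprint [20] matches this bound. Li and Svensson [19] showed that a constant number of spares can be removed from any $k$-median algorithm at a loss of $\epsilon$ in the ratio. So with one color, spares do not help.

*Restricted metrics.* The $k$-median problem has approximation schemes in the Euclidean plane [1], in doubling metrics [10, 6] and in minor-free graphs [7]. Bhore, Gadekar and Inamdar [3] give schemes for matroid constraints in several classes of metrics, with running time exponential in $k$. Chen et al. [5] showed that the *center* objective under a partition matroid is hard to approximate even on a line. We know of no earlier approximation scheme that allows an arbitrary number of colors and arbitrary $k$, with or without spares.

### 1.2 Our results

A metric has doubling dimension at most $\kappa$ if every ball can be covered by $2^\kappa$ balls of half the radius. Euclidean space $\mathbb R^\kappa$ has doubling dimension $O(\kappa)$. In Section 2, we prove the following theorem.

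**Theorem 1** *For all $\kappa\ge1$ and $0<\epsilon\le1$, there are a number $V=2^{O(\kappa\log(2\kappa)/\epsilon)}$ and a randomized algorithm with the following guarantee. On any instance of doubling dimension at most $\kappa$, it runs in time $2^{O(V)}n^{O(1)}$ and returns a set $X$ such that*
$$\big||X\cap\mathcal F_c|-k_c\big|\le V\ \text{ for every color }c,\qquad \big||X|-k\big|\le V .$$
*With probability at least $1/2$, we have $\mathbf{cost}(X)\le(1+\epsilon)\mathrm{OPT}$.*

The probability can be amplified by keeping the cheapest of several runs. Note that the algorithm opens at most $k+V$ facilities in total, rather than $k+TV$.

In Section 3, we show that $V$ must be exponential in both $1/\epsilon$ and the dimension. This holds even without the bound on the total.

**Theorem 2** *There are absolute constants $\gamma,\epsilon_0>0$ such that the following holds. For all fixed $\kappa\ge2$, $0<\epsilon\le\epsilon_0$ and $0\le V<2^{\gamma\kappa/\epsilon}$, it is NP-hard to compute a $(1+\epsilon)$-approximation with $V$ spares in Euclidean space $\mathbb R^\kappa$.*

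The two theorems determine the trade-off in every fixed Euclidean dimension above one.

**Corollary 1** *Fix $\kappa\ge2$ and assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$. The best ratio achievable in $\mathbb R^\kappa$ in randomized polynomial time with $V$ spares is $1+\Theta(1/\log V)$ as $V\to\infty$.*

In particular, the problem with exact budgets has no approximation scheme in the plane unless $\mathbf P=\mathbf{NP}$, while constantly many spares give any ratio above 1. This contrasts with the result of Li and Svensson for one color.

Since $k$-median is solvable exactly on trees, one might expect Theorem 1 to hold there too. In Section 4, we show that it does not.

**Theorem 3** *For all fixed $V\ge0$ and $\alpha<1+1/e$, it is NP-hard to compute an $\alpha$-approximation with $V$ spares on unweighted trees of depth two.*

### 1.3 An overview of our techniques

We cluster the points hierarchically. Each cluster has a bounded number of children, and they are much smaller than the cluster itself. The cost of a solution is then nearly determined by which children of each cluster contain an open facility. We call this set of children the *pattern* of the cluster. A linear program finds a consistent distribution over patterns that meets the budgets in expectation. This is a Lagrangian solution, so we face the combination problem described above.

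We would like to round it by the counting argument of Beck and Fiala [2], in the form of iterative relaxation [18]. That argument needs the number of degrees of freedom to be proportional to the number of fractional facilities. Our program lacks this property. For example, it may choose between emptying a cluster and opening a million facilities in it, which is a single degree of freedom.

The main idea of the algorithm is to create degrees of freedom during the rounding. When a cluster has only one nonempty pattern left, we keep one child of that pattern tied to the cluster and let the others move independently. Clients that lose their child can fall back on the tied one. We pay for this in advance by a *reserve* term in the objective, which charges each cluster its diameter per client, times its probability of being empty. The reserve is cheap, because the clients of an empty cluster typically travel much farther than its diameter.

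We also need a near-optimal solution that fits the hierarchy. Following Cohen-Addad, Feldmann and Saulpic [6], we insert into the optimum those facilities of a constant-factor solution that the hierarchy cuts badly. Widely spaced, randomly shifted scales also appear in [10, 8]. With colors, one insertion can force a chain of $T$ further swaps. We break these chains at random, using the functions $\eta$ and $\mu$ of [13, 14], and lose nothing that depends on $T$.

For Theorem 2, we draw trees of height $H\approx1/\epsilon$ in which every level contributes the same cost. A binary choice at the root then determines the state of exponentially many leaves. Overriding the choice at many of these leaves costs an $\Omega(1/H)$ fraction of the cost of the tree.

### 1.4 Future work

The exponents in Theorems 1 and 2 differ by a factor of $O(\log\kappa)$. Theorem 2 does not cover the line, where far fewer spares may suffice. We also do not know whether the ratio $1+1/e$ can be attained on trees.

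## 2 Proof of Theorem 1

We first fix some notation. Let $O$ be an optimal solution. Let $S$ be a solution that respects the budgets and has $\mathbf{cost}(S)\le8\,\mathrm{OPT}$, computed by the polynomial-time algorithm of Swamy [22]. By adding facilities, we assume that both have exactly $k_c$ facilities of each color $c$. For a client $j$, let $O_j=d(j,O)$ and $S_j=d(j,S)$. A *point* is an element of $\mathcal F\cup\mathcal C$. Logarithms are to base 2.

*Roadmap.* Sections 2.1 and 2.2 construct the hierarchy and the linear program. Section 2.3 rounds the program with no loss in cost. Sections 2.4 and 2.5 show that its value is close to $\mathrm{OPT}$.

**Definition 1 (functions $\eta$ and $\mu$)** Fix an order on $S$. For a point $x$, let $\eta(x)$ be the facility of $S$ closest to $x$, with ties going to the earliest one. If $s\in S$ equals $\eta(o)$ for some $o\in O$, let $\mu(s)$ be such an $o$ that is closest to $s$. Otherwise $\mu(s)$ is undefined.

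### 2.1 The clusters

We use a standard random partition.

**Lemma 1 ([4, 12, 23])** *There is a number $\beta=O(\kappa)$, with $\beta\ge1$, such that the following holds. Given a finite metric of doubling dimension at most $\kappa$ and $r>0$, one can sample in polynomial time a partition into parts of diameter at most $r$ such that*

1. *any $x,y$ are separated with probability at most $\beta\,d(x,y)/r$,*
2. *for $R\ge2r$, every set of diameter at most $R$ meets at most $(R/r)^{O(\kappa)}$ parts.*

The partition comes from ordering an $r/4$-net at random and assigning each point to the first net point within a common random radius in $[r/4,r/2]$. Item 2 is the packing bound for the net.

Set
$$m=\left\lceil\frac{3500(\log\beta+3)}{\epsilon}\right\rceil,\qquad \zeta=\frac{\log\beta+3}{m}\le\frac{\epsilon}{3500}.$$
Choose $\theta$ uniformly from $\{0,\dots,m-1\}$. The *scales* are the numbers $r_i=2^{\theta+im}$ for $i\in\mathbb Z$. Thus each power of two is a scale with probability $1/m$. For $t>0$, let $\langle t\rangle$ be the largest scale that is at most $t$, and let $\langle0\rangle=0$.

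For each $i$, sample a partition $Q_i$ of the locations by Lemma 1 with $r=r_i$. If $r_i$ is at least the diameter of the instance, let $Q_i$ have a single part instead. Define
$$\phi_i(x)=\begin{cases}\eta(x)&\text{if } d(x,S)\le r_i,\\ x&\text{otherwise.}\end{cases}$$
Let $h(x,y)$ be the largest scale $r_i$ such that $Q_i$ separates $\phi_i(x)$ from $\phi_i(y)$, or $0$ if there is none. By definition,
$$h(x,z)\le\max\{h(x,y),h(y,z)\}. \tag{1}$$

The *level-$i$ clusters* are the classes of the equivalence relation $h(x,y)<r_i$. For large $i$ there is one cluster. When $r_i$ is below the smallest positive distance, each cluster consists of the points at one location. So only polynomially many levels matter.

The distinct clusters form a tree under inclusion. Below each location with several points, we add an arbitrary binary tree, so that the leaves are the individual points. We identify a node with its set of points.

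Call a pair $s,s'\in S$ *torn* if $h(s,s')>d(s,s')$.

**Lemma 2** *The hierarchy has the following properties.*

1. *A level-$i$ cluster has diameter at most $3r_i$. Every node has at most $\Delta=2^{O(\kappa m)}$ children.*
2. *$h(x,\eta(x))\le d(x,S)$ for every point $x$.*
3. *$\mathbf E[\langle t\rangle]\le\zeta t$ for every $t\ge0$.*
4. *Each pair $s,s'\in S$ is torn with probability at most $\zeta$.*

*Proof* The map $\phi_i$ moves each point by at most $r_i$, and it maps a level-$i$ cluster into one part of $Q_i$. This gives the diameter bound. A level-$(i+1)$ cluster $K$ is divided into level-$i$ clusters according to the parts of $Q_i$ that meet $\phi_i(K)$. That set has diameter at most $5\cdot2^m r_i$, so Lemma 1 bounds the number of children.

If $r_i\ge d(x,S)$, then $\phi_i(x)$ and $\phi_i(\eta(x))$ have the same location. This proves item 2.

For item 3, we have $\mathbf E[\langle t\rangle]\le\sum_{2^a\le t}2^a/m\le2t/m\le\zeta t$.

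For item 4, let $t=d(s,s')$, and assume $t>0$ since otherwise $h(s,s')=0$. No $\phi_i$ changes the location of $s$ or $s'$. By Lemma 1, the pair is torn with probability at most
$$\frac1m\sum_{2^a>t}\min\Big\{1,\frac{\beta t}{2^a}\Big\}\le\frac{(\log\beta+1)+2}{m}=\zeta. \qquad\square$$

### 2.2 The linear program

A *pattern* of an internal node $K$ is a nonempty set $P$ of its children. For a client $j\in K$, we define a *target* $t(j,P)\in P$ and a *price* $\pi(j,P)$ as follows.

- If the child containing $j$ belongs to $P$, it is the target, and the price is $0$.
- Otherwise, the price is $\min_{J\in P}\max_{y\in J}d(j,y)$, and the target is a child $J$ attaining this minimum.

The program has a variable $z_K\in[0,1]$ for each node, meaning that $K$ contains an open facility. It also has a variable $x_{K,P}\ge0$ for each internal node and each of its patterns. The constraints are
$$z_K=\sum_P x_{K,P}\qquad\text{for each internal node }K, \tag{2}$$
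$$z_J=\sum_{P\ni J}x_{K,P}\qquad\text{for each internal node }K\text{ and each child }J, \tag{3}$$
$$z_{\rm root}=1,\qquad z_j=0\quad\text{for each client }j, \tag{4}$$
$$\sum_{f\in\mathcal F}z_f=k,\qquad \sum_{f\in\mathcal F_c}z_f=k_c\quad\text{for each color }c. \tag{5}$$
We minimize
$$\Phi=\sum_K\sum_{j\in K\cap\mathcal C}\Big[\sum_P\pi(j,P)\,x_{K,P}+\operatorname{diam}(K)\,\big(1-z_{\tau(K,j)}\big)\Big], \tag{6}$$
where $K$ ranges over the internal nodes. The second term is the reserve. Initially $\tau(K,j)=K$, and the rounding will change these pointers. Let $\mathrm{LP}$ denote the initial optimal value.

**Lemma 3** *For every nonempty $Y\subseteq\mathcal F$ that respects the budgets,*
$$\mathrm{LP}\le\sum_{j\in\mathcal C}\min_{y\in Y}\big(d(j,y)+9h(j,y)\big).$$

*Proof* Adding facilities to $Y$ cannot increase the right side, so assume that $Y$ meets each budget with equality. For each node $K$ that meets $Y$, set $z_K=1$. If such a $K$ is internal, set $x_{K,P}=1$ for the set $P$ of its children that meet $Y$. Set all other variables to $0$. This satisfies (2)–(5).

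Fix a client $j$ and $y\in Y$. Let $K_j$ be the lowest ancestor of $j$ that meets $Y$. The contribution of $j$ to (6) is its price at $K_j$ plus the diameters of its ancestors strictly below $K_j$. If $h(j,y)=0$, then $K_j$ has diameter $0$ and the contribution is $0$.

Otherwise let $h(j,y)=r_i$. Then $j$ and $y$ lie in different children of a level-$(i+1)$ cluster $K$, and these children have diameter at most $3r_i$. If $K_j=K$, the price is at most $d(j,y)+3r_i$. If $K_j$ is below $K$, the price is at most $3r_i$. In both cases, the diameters sum to at most $\sum_{i'\le i}3r_{i'}\le6r_i$. □

### 2.3 The rounding

Call a node $K$ *fractional* if $0<z_K<1$. For an internal node $K$, let $p_K$ be the number of patterns $P$ with $x_{K,P}>0$. The rounding procedure is shown in Figure 1.

> 1. Compute an optimal vertex $(x,z)$ of the current program.
> 2. Permanently fix every variable that equals $0$, and every variable $z_K$ that equals $1$.
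> 3. *Split* every internal node $K$ that has $p_K=1$ and is not yet split, as follows. Let $P_K$ be its positive pattern, and choose one member of $P_K$ as its *primary* child.
>    - (a) Delete constraint (3) for every other member of $P_K$. Call those children *detached*.
>    - (b) Set $\tau(K,j)\leftarrow t(j,P_K)$ for every client $j\in K$.
> 4. Delete every constraint in (5) that contains at most $2\Delta$ fractional facilities.
> 5. If step 3 or step 4 changed anything, go to step 1. Otherwise output $X=\{f\in\mathcal F:z_f=1\}$.

Fig. 1: The rounding procedure.

**Lemma 4** *The procedure in Figure 1 runs in time $2^{O(\Delta)}n^{O(1)}$. Its output satisfies $\mathbf{cost}(X)\le\mathrm{LP}$, and it satisfies each equation in (5) up to an additive $2\Delta$.*

*Proof* Every round except the last splits a node or deletes a constraint. So there are $O(n)$ rounds, each with $O(2^\Delta n)$ variables.

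When $K$ is split, every $J\in P_K$ has $z_J=x_{K,P_K}=z_K$. Hence step 3(b) does not change the value of $\Phi$ at the current solution. That solution also stays feasible. Therefore the optimal value never increases.

*The final solution is integral.* Consider the last round. All nodes with $p_K=1$ are already split, and $(x,z)$ is a vertex of the current program. Define
$$D=\#\{\text{detached fractional nodes}\}+\sum_{K:\,p_K\ge2}(p_K-1).$$

We first construct a $D$-dimensional space of directions $(x',z')$, working down from the root.

- Put $z'=0$ at the root and at detached integral nodes. Choose $z'$ freely at detached fractional nodes.
- Given $z'_K$, choose values $x'_{K,P}$ on the positive patterns of $K$, subject only to their sum being $z'_K$. Put $x'_{K,P}=0$ on the other patterns.
- For a child $J$ that is not detached, put $z'_J=\sum_{P\ni J}x'_{K,P}$.

We claim that $z'_J=0$ at every integral node $J$. It suffices to check this when $J$ has a parent $K$ and is not detached. If $z_J=0$, no positive pattern contains $J$. If $z_J=1$, then $z_K=1$ and every positive pattern contains $J$, so $z'_J=z'_K=0$ by induction. In particular, the second step is possible when $p_K=0$, because then $z_K=0$.

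Thus a small move along any of these directions, with either sign, preserves (2), the remaining constraints (3), (4), all bounds, and all fixed variables.

Next we show that at most $\Delta D$ facilities are fractional. Start at a fractional facility and walk upward, for as long as the current node is not detached and its parent $K$ has $p_K=1$. In each such move, the current node belongs to $P_K$ and is not detached. So it is the primary child of $K$, and the value of $z$ is unchanged. The walk therefore stays on fractional nodes and never reaches the root.

The walk stops at a detached fractional node, or at a child of a node with $p_K\ge2$. Its starting point can be recovered from its end by descending through primary children. So different facilities give different ends, and there are at most $\Delta D$ possible ends.

Now suppose that $D>0$. Each facility occurs in two constraints of (5), and each remaining constraint contains more than $2\Delta$ fractional facilities. So fewer than $D$ of these constraints remain. Some nonzero direction in our space preserves all of them, which contradicts the choice of a vertex.

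Hence $D=0$. Every internal node has $p_K\le1$ and every detached node is integral. By induction from the root, all variables are integral.

*The budgets.* When a constraint of (5) is deleted, it holds exactly, and all but at most $2\Delta$ of its variables are fixed. Its left side therefore changes by at most $2\Delta$ afterwards.

*The cost.* In the final solution, every internal node with $z_K=1$ is split, and its primary child also has value $1$. Descending through primary children and using (4), we see that every node of value $1$ contains a facility of $X$.

Fix a client $j$. Let $K$ be its lowest ancestor with $z_K=1$, and let $J=t(j,P_K)=\tau(K,j)$.

- If $z_J=1$, then $J$ does not contain $j$, by the choice of $K$. Since $J$ meets $X$, we have $\pi(j,P_K)\ge d(j,X)$. This price occurs in (6) with $x_{K,P_K}=1$.
- If $z_J=0$, then the reserve term of $j$ at $K$ equals $\operatorname{diam}(K)\ge d(j,X)$.

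All terms of (6) are nonnegative, so $\mathbf{cost}(X)\le\Phi\le\mathrm{LP}$. □

### 2.4 The swaps

We now modify $O$ into a solution $O'$ to which Lemma 3 can be applied. This construction is used only in the analysis.

For $s\in S$, let $\omega(s)$ be a facility of $O$ closest to $s$. Define $\rho(s)=d(s,O)$ and $\nu(s)=\eta(\omega(s))$.

**Lemma 5** *For every $s\in S$, the facility $\mu(\nu(s))$ is defined, and*
$$d(s,\nu(s))\le2\rho(s),\qquad \rho(\nu(s))\le d\big(\nu(s),\mu(\nu(s))\big)\le\rho(s).$$
*The only cycles of $\nu$ are fixed points.*

*Proof* By the definition of $\eta$, we have $d(\omega(s),\nu(s))\le d(\omega(s),s)=\rho(s)$. Also, $\omega(s)$ is a candidate for $\mu(\nu(s))$. The inequalities follow.

On a cycle of $\nu$, the value $\rho$ is therefore constant. So for each $s$ on the cycle, $s$ and $\nu(s)$ are equally close to $\omega(s)$. By the tie-breaking rule, $\nu(s)$ is no later than $s$ in the order on $S$. This can hold around the whole cycle only if the cycle is a fixed point. □

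We declare some facilities of $S$ to be *linked*. Every fixed point of $\nu$ is linked. Every other $s$ for which $\mu(s)$ is defined is linked with probability $1/2$. These coins are independent of each other and of the hierarchy. No other facility is linked.

Fix a color-preserving bijection $\sigma:S\to O$. Let $Z$ be the set of $s\in S$ for which the pair $s,\nu(s)$ is torn. Note that $Z$ contains no fixed point of $\nu$. Let $I$ be the smallest subset of $S$ that contains $Z$ and obeys the rule
$$s\text{ is linked and }\mu(s)\in\sigma(I)\ \Longrightarrow\ s\in I.$$
Define
$$O'=(O\setminus\sigma(I))\cup I .$$
This set respects the budgets. It contains $Z$, and for every linked $s$ it contains $s$ or $\mu(s)$.

Call a random variable $G$ with values in $\{0,1,2,\dots\}$ *short* if $\Pr[G>t]\le2^{-t}$ for every integer $t\ge0$. A short variable has $\mathbf E[G]\le2$ and $\mathbf E[G^2]\le6$.

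**Lemma 6** *There are short random variables $g(o)$ for $o\in O$, and $\ell(s)\ge1$ for $s\in S$, which depend only on the coins and satisfy the following.*

1. *For every outcome of the coins, the probability over the hierarchy that $o\notin O'$ is at most $\zeta g(o)$.*
2. *For every outcome of the coins and every hierarchy, $O'$ contains a facility $y$ with*
$$d(s,y)\le(2\ell(s)+1)\rho(s)\qquad\text{and}\qquad h(s,y)\le2\rho(s).$$

*Proof* For item 1, let $b_0=\sigma^{-1}(o)$, and let $b_{a+1}=\sigma^{-1}(\mu(b_a))$ for as long as $b_a$ is linked. If $o\notin O'$, then $b_0\in I$. By the minimality of $I$, some term of the sequence then belongs to $Z$.

Let $g(o)$ be the number of distinct terms that are not fixed points of $\nu$. Item 4 of Lemma 2 and a union bound give the claimed probability. The coins determine only where the sequence stops. If $g(o)>t$, then the first $t$ distinct terms that are not fixed points must all be linked. So $g(o)$ is short.

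For item 2, let $s_0=s$ and $s_{a+1}=\nu(s_a)$. Let $\ell(s)$ be the least $a\ge1$ for which $s_a$ is linked. By Lemma 5, this is finite. If $\ell(s)>t$, then $s_1,\dots,s_t$ are distinct and each of them lost its coin toss. So $\ell(s)$ is short.

Let $a\ge0$ be the first index such that $s_a\in Z$ or $a=\ell(s)$. Each earlier step has length at most $2\rho(s)$ by Lemma 5, and its pair is not torn. With (1), this gives
$$d(s,s_a)\le2a\rho(s),\qquad h(s,s_a)\le2\rho(s).$$
If $s_a\in O'$, take $y=s_a$. Otherwise $s_a\notin Z$, so $a=\ell(s)\ge1$ and $y=\mu(s_a)$ belongs to $O'$. Lemma 5 gives $d(s_a,y)\le\rho(s)$. Since $\eta(y)=s_a$, item 2 of Lemma 2 gives $h(s_a,y)\le\rho(s)$. The triangle inequality and (1) finish the proof. □

### 2.5 Putting everything together

*Proof of Theorem 1.* Fix a client $j$ and let $M_j=S_j+O_j$. Let $o$ be its closest facility in $O$, and let $s=\eta(j)$ and $s'=\eta(o)$. The triangle inequality gives
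$$\rho(s)\le M_j,\qquad d(o,s')\le d(o,s)\le M_j,\qquad d(s,s')\le2M_j .$$
Call $j$ *lucky* if $o\in O'$ and the pair $s,s'$ is not torn.

Suppose that $j$ is lucky. Applying (1) along $j,s,s',o$, with item 2 of Lemma 2, gives $h(j,o)\le2M_j$. Since $h(j,o)$ is a scale or zero,
$$d(j,o)+9h(j,o)\le O_j+9\langle2M_j\rangle .$$

Suppose that $j$ is unlucky. The facility $y$ that Lemma 6 provides for $s$ has $d(j,y)\le(2\ell(s)+2)M_j$ and $h(j,y)\le2M_j$. Hence
$$d(j,y)+9h(j,y)\le22\,\ell(s)M_j .$$

Applying Lemma 3 to $O'$, we obtain $\mathrm{LP}\le\mathrm{OPT}+\sum_jE_j$, where
$$E_j=9\langle2M_j\rangle+22\,\ell(s)M_j\cdot\mathbf 1[j\text{ is unlucky}]\ \ge 0 .$$

Given the coins, $j$ is unlucky with probability at most $\zeta(1+g(o))$. By the Cauchy–Schwarz inequality, $\mathbf E[\ell(s)(1+g(o))]\le2+6=8$. Together with item 3 of Lemma 2, this yields
$$\mathbf E[E_j]\le18\zeta M_j+176\zeta M_j=194\zeta M_j .$$
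Since $\sum_jM_j\le9\,\mathrm{OPT}$, we have
$$\mathbf E\Big[\sum_jE_j\Big]\le1746\,\zeta\,\mathrm{OPT}\le\frac\epsilon2\,\mathrm{OPT}.$$
By Markov's inequality, $\mathrm{LP}\le(1+\epsilon)\mathrm{OPT}$ with probability at least $1/2$.

The algorithm computes $S$, samples the hierarchy, and runs the procedure in Figure 1. Lemma 4 gives the theorem with $V=2\Delta=2^{O(\kappa m)}=2^{O(\kappa\log(2\kappa)/\epsilon)}$. □

## 3 Proof of Theorem 2

We use the following result of Petrank [21]. There are constants $B$ and $\delta>0$ for which this problem is NP-hard. Given $N$ triples over $3q$ elements, with each element in at most $B$ triples, distinguish between:

- *Yes:* there are $q$ disjoint triples.
- *No:* every family of disjoint triples has size at most $(1-\delta)q$.

We may assume that every element occurs in a triple, so $q\le N\le Bq$. Since $V$ is fixed, we may also assume that $q>38V/\delta$.

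Let $\epsilon_0=\delta/(1200B)$. Let $H$ be the largest odd integer that is at most $\delta/(400B\epsilon)$. Then $H\ge3$ and $H=\Omega(1/\epsilon)$.

*The directions.* We need $b$ unit vectors in $\mathbb R^\kappa$ with pairwise inner products in $[1/4,4/5]$, where $b$ is a positive multiple of 3 and $b\ge2^{\Omega(\kappa)}$. For small $\kappa$, take $(-\frac35,\frac45)$, $(0,1)$ and $(\frac35,\frac45)$.

For large $\kappa$, normalized random sign vectors give $2^{\Omega(\kappa)}$ unit vectors $v\in\mathbb R^{\kappa-1}$ with pairwise inner products in $(-\frac12,\frac12)$. Take the vectors $(1,v)/\sqrt2$, and replace them by nearby rational unit vectors.

Since $b^H/9\ge b^{H-2}\ge b^{H/3}$, we can choose the absolute constant $\gamma$ so that $V<2^{\gamma\kappa/\epsilon}$ implies
$$V<b^H/9. \tag{7}$$

*The instance.* For each triple, we draw a complete $b$-ary tree with levels $0,\dots,H$. The roots lie on a line, one unit apart. A vertex $u$ at level $i-1$ has the children $u+10^{-i}a$, where $a$ ranges over the directions. Every vertex holds one facility. The colors and clients are as follows.

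- For each $i<H$, the level-$i$ vertices of all the trees form one color. Its budget is $qb^i$ if $i$ is odd, and $(N-q)b^i$ if $i$ is even.
- Each element is a color with budget $b^H/3$. The leaves of each tree are divided equally among the three elements of its triple.
- The midpoint of each edge between levels $i-1$ and $i$ holds $10^ib^{H-i}$ clients.

**Lemma 7** *Consider an edge of length $\lambda$. Every vertex other than its two endpoints is at distance at least $1.05\cdot\lambda/2$ from its midpoint.*

*Proof* Let the edge join $u$ to its child $v=u+\lambda a$, and let $w$ be another vertex. All descendants of a level-$p$ vertex lie within distance $10^{-p}/9$ of it. There are three cases.

If $w$ is a descendant of $v$, then $(w-v)\cdot a\ge\frac14\cdot\frac\lambda{10}$. So $w$ is at distance at least $0.525\lambda$ from the midpoint.

Suppose that $w$ is in the subtree of another child $u+\lambda a'$ of $u$. Since $|a'-a/2|^2=\frac54-a\cdot a'\ge0.45$, the distance is at least $(\sqrt{0.45}-\frac19)\lambda>0.55\lambda$.

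Finally, suppose that $w$ is outside the subtree of $u$. It suffices to show that $|w-u|\ge4\lambda$. If $w$ is in another tree, then $|w-u|\ge7/9$, while $\lambda\le1/10$. Otherwise, let $\lambda'\ge10\lambda$ be the length of the edges from the lowest common ancestor of $u$ and $w$ to its children. If $w$ is that ancestor, then $|w-u|\ge8\lambda'/9$. If not, then $|w-u|\ge(\sqrt{0.4}-\frac29)\lambda'\ge0.4\lambda'$, because distinct directions are at distance at least $\sqrt{0.4}$. □

Call an edge *uncovered* if neither endpoint is open. The clients of a covered edge into level $i$ pay $b^{H-i}/2$ in total. So a solution with no uncovered edge costs exactly $C_0=NHb^H/2$.

For a general solution $X$, let $u_i$ be the number of uncovered edges into level $i$, and let $U=\sum_{i=1}^Hu_ib^{-i}$. Lemma 7 gives
$$\mathbf{cost}(X)\ge C_0+\frac{b^H}{40}\,U. \tag{8}$$

In the Yes case, open the odd levels in the trees of $q$ disjoint triples, and the even levels in all the other trees. This covers every edge. Since $H$ is odd, it also meets every budget exactly. Thus $\mathrm{OPT}=C_0$.

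**Lemma 8** *Suppose that $X$ exceeds each budget by at most $V$ and that $\mathbf{cost}(X)\le(1+\epsilon)C_0$. Then there are more than $(1-\delta)q$ disjoint triples.*

*Proof* By (8), we have $U\le20\epsilon NH\le\delta q/20$.

Let $A_i$ be the set of open level-$i$ vertices if $i$ is odd, and the set of closed level-$i$ vertices if $i$ is even. For $i<H$, the budgets give
$$|A_i|\le qb^i+V\quad(i\text{ odd}),\qquad |A_i|\ge qb^i-V\quad(i\text{ even}).$$
Let $A_i'$ be the set of children of the vertices in $A_{i-1}$. We claim that
$$|A'_i\setminus A_i|\le u_i+(b+1)V\qquad\text{for }1\le i\le H. \tag{9}$$
If $i$ is odd, each vertex of $A'_i\setminus A_i$ is closed and has a closed parent, so there are at most $u_i$ of them. If $i$ is even, the same is true of $A_i\setminus A_i'$. In that case,
$$|A'_i\setminus A_i|=b|A_{i-1}|-|A_i|+|A_i\setminus A'_i|\le(b+1)V+u_i .$$

Consider a closed leaf whose root belongs to $A_0$. The leaf is not in $A_H$. So the path from the root to the leaf contains a vertex of $A'_i\setminus A_i$ for some $i$. By (9), the number of such leaves is at most
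$$\sum_{i=1}^Hb^{H-i}\big(u_i+(b+1)V\big)\le b^H(U+2V).$$

Call a tree *chosen* if its root is in $A_0$ and at most $b^H/9$ of its leaves are closed. The number of chosen trees is at least
$$(q-V)-9(U+2V)\ \ge\ q-0.45\,\delta q-19V\ >\ (1-\delta)q .$$

A chosen tree has at least $b^H/3-b^H/9=2b^H/9$ open leaves in each of its three colors. If the triples of two chosen trees shared an element, that color would have at least $4b^H/9$ open facilities. By (7), this is more than $b^H/3+V$. So the triples of the chosen trees are disjoint. □

A $(1+\epsilon)$-approximation with $V$ spares returns a solution of cost at most $(1+\epsilon)C_0$ in the Yes case. By Lemma 8, it cannot do so in the No case. For fixed $\kappa$ and $\epsilon$, the instance has $O(N)$ points. This proves Theorem 2. □

## 4 The many-color median on trees

In this section, we prove Theorem 3. The usual reduction from coverage to $k$-median [15] joins each element to all the sets that contain it, which creates cycles. We instead give each set its own copies of its elements, and we connect the copies through a common color.

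Feige [9] showed that the following problem is NP-hard for every fixed $\delta>0$. Given a family of subsets of a universe $W$ and an integer $q$, distinguish between:

- *Yes:* some $q$ sets cover $W$.
- *No:* any $q$ sets cover at most $(1-1/e+\delta)|W|$ elements.

We may assume that each element $w$ belongs to $n_w\ge1$ sets. We may also assume that $q\ge V/\delta$, since otherwise exhaustive search takes polynomial time. Let $R=\lceil V/\delta\rceil+1$.

The tree has unit edge lengths. Its root has one child for each set, which we call a *hub*. Each hub holds a facility, and all the hubs share one color with budget $q$. For each element $w$ of a set, the hub of that set has $R$ leaves. Each such leaf holds one client and one facility of color $w$. The budget of color $w$ is $R(n_w-1)$.

In the Yes case, open the hubs of a cover. For each element $w$, close its $R$ leaves under one open hub, and open all its other leaves. This meets the budgets and costs $R|W|$.

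In the No case, consider any solution with $V$ spares. It opens at most $q+V$ hubs. If it opens more than $q$, then a random $q$ of them cover at least a $q/(q+V)$ fraction of their union in expectation. So the open hubs cover at most $(1+\delta)(1-1/e+\delta)|W|$ elements.

Every element has at least $R-V\ge(1-\delta)R$ closed leaves. The client at such a leaf pays at least 1. If the element is not covered, the hub of the leaf is closed and the client pays at least 2. The cost is therefore at least
$$(1-\delta)\Big(2-(1+\delta)\big(1-\tfrac1e+\delta\big)\Big)R|W| .$$
As $\delta\to0$, the coefficient of $R|W|$ tends to $1+1/e$. This proves Theorem 3. □
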